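# Counting Mistakes: A Short Convergence Proof for Value of Information Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search for partially observable Markov decision processes (POMDPs) spends much of its budget branching on observations. Value of Information Monte Carlo Planning (VOIMCP), due to Laouar, Ho, and Sunberg, avoids this branching where observations are worth little. Their main theorem bounds the bias of its value estimate after $n$ simulations by $O(n^{\eta-1})$, for $1/2\le\eta<1$. We give a short proof consisting of a telescoping identity, one martingale inequality, and a deterministic count of wrong actions. It holds for all positive exploration constants, bounds the mean absolute error as well as the bias, and weakens the uniqueness assumption of the original proof. The same argument covers the annealed algorithm.

## Introduction

An agent that cannot see its state must plan over histories of actions and observations, and the number of these histories is exponential in the horizon. VOIMCP (Laouar, Ho, and Sunberg 2026) reduces the branching by giving each action an open-loop copy, which discards the next observation. A penalty of relative size $\kappa$ steers the search toward these copies. Theorem 2 of that paper gives the rate at which the search converges to the resulting $\kappa$-adaptive value. Its Theorem 3 gives the same rate toward the optimal value when the penalty is annealed.

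The difficulty is that the returns seen at a node drift while the nodes below it learn. Following Shah, Xie, and Xu (2022), the original proof treats each node as a nonstationary bandit and passes polynomial tail bounds from one level to the next, with new exponents at each level. It then extends the analysis from deterministic to stochastic transitions and transfers it to the POMDP.

In this work, we separate the drift from the noise once, for the whole tree. The total error at an edge is a martingale plus a bounded contribution from each wrong action taken below it. A single random variable controls all of these martingales at all times. What remains is to count wrong actions along a fixed sample path. The only outside results needed are Hoeffding's lemma and Ville's inequality.

Two hypotheses appear in the original proofs but not in the printed statements: the best action at each node is unique, and the annealing schedule is scaled by a bound on returns. We weaken the first for fixed $\kappa$, remove it for the annealed algorithm, and keep the second. Two examples show that the hypotheses we retain cannot be dropped.

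## Related Work

VOIMCP descends from UCT (Kocsis and Szepesvári 2006) and its partially observable version (Silver and Veness 2010). Its bonus and its rate come from Shah, Xie, and Xu (2022). Their concentration recursion has been extended to stochastic transitions (Dam, Maillard, and Kaufmann 2024; Cömer et al. 2025) and to continuous POMDPs (Kong and Indelman 2026). Chang (2024) points out that the analysis of Shah, Xie, and Xu assumes a unique optimal policy. Our proof does not use this recursion.

The closest work in method is by Tran et al. (2026), on graph search in fully observable problems. For one planner they obtain the rate $n^{-1/2}$ with any exploration constant, using the concentration recursion. For another they combine a time-uniform noise bound with deterministic bounds on action counts and an accuracy bootstrap, obtaining a slower polynomial rate up to a bias term. We also pair a time-uniform noise bound with counting. Telescoping the returns lets us reach the full rate in a single induction, and allows for the penalty $\kappa$.

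The individual ingredients are known. Auger, Couëtoux, and Teytaud (2013) use polynomial bonuses to force exploration. Comparing indices when a bad arm is pulled is standard (Auer, Cesa-Bianchi, and Fischer 2002), and Cowan and Katehakis (2015) do so along sample paths for independent rewards. Our telescoping identity is a sample-path form of the performance difference lemma (Kakade and Langford 2002). Lemma 1 is a standard line-crossing bound (see Howard et al. 2020).

## Partially Observable Markov Decision Processes

We consider a POMDP with finite state, action, and observation sets $\mathcal S,\mathcal A,\mathcal O$, rewards in $[-R_{\max},R_{\max}]$, horizon $D\ge1$, discount $\gamma\in[0,1]$, and initial belief $b_0$. Write $r(b,a)$ for the expected reward of action $a$ at belief $b$. The next belief is $\tau(b,a,o)$ if $o$ is observed, and $\tau(b,a)$ if the observation is discarded. The optimal expected discounted reward over $d$ steps is $V_d^*(b)$.

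## Value of Information on the Search Tree

### Adaptive Value

Fix $\kappa\in[0,1]$. Laouar, Ho, and Sunberg define the adaptive value by $\hat V_0^*=0$ and

$$
\begin{aligned}
\hat V_d^{OL}(b)&=\max_{a\in\mathcal A}\big\{r(b,a)+\gamma\hat V_{d-1}^*(\tau(b,a))\big\},\\
\hat V_d^{CL}(b)&=\max_{a\in\mathcal A}\big\{r(b,a)+\gamma\,\mathbb E_o\hat V_{d-1}^*(\tau(b,a,o))\big\},\\
\hat V_d^*(b)&=\begin{cases}\hat V_d^{OL}(b)&\text{if }\hat V_d^{OL}(b)\ge\hat V_d^{CL}(b)-\kappa|\hat V_d^{CL}(b)|,\\ \hat V_d^{CL}(b)&\text{otherwise.}\end{cases}
\end{aligned}\tag{1}
$$

### Scores and Mistakes

The search uses the action set $\mathcal A'=\mathcal A\times\{OL,CL\}$. An open-loop action returns a null observation, and a closed-loop action returns the true one. A *node* is a reachable history $h$ of such actions and observations, with depth $|h|\le D$ and posterior belief $b_h$. The root is $h_0$. An *edge* is a pair $ha$ with $|h|<D$ and $a\in\mathcal A'$. This tree is finite. Define

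$$
V(h)=\hat V^*_{D-|h|}(b_h),\qquad Q(ha)=r(b_h,a)+\gamma\,\mathbb E_oV(hao).\tag{2}
$$

Let $f_a(x)=x$ for open-loop $a$ and $f_a(x)=x-\kappa|x|$ for closed-loop $a$. Each $f_a$ is nondecreasing and $2$-Lipschitz. The *score* of an edge is $u(ha)=f_a(Q(ha))$.

Every node with $|h|<D$ has an action $a^*$ of maximal score with $Q(ha^*)=V(h)$. It is the best open-loop action in the first case of (1), and the best closed-loop action in the second. We call an edge $ha$ a *mistake* if $Q(ha)\ne V(h)$.

**Assumption 1.** No mistake has maximal score at its node.

The original proof assumes that the score has a unique maximizer at each node, which implies Assumption 1. Our assumption also allows ties between actions of equal value, and it always holds when $\kappa=0$.

## POMDP Planning with VOIMCP

### The Algorithm

Each simulation draws a fresh state from $b_0$ and runs the generative model for $D$ steps. Let $N(h)$ and $N(ha)$ count the completed simulations through $h$ and $ha$. Let $\bar Q(ha)$ be the mean of their discounted returns from $ha$ onward. At $h$, the algorithm selects an action that maximizes the index

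$$
U(ha)=f_a(\bar Q(ha))+B(ha),\qquad B(ha)=\beta^{1/\xi}\frac{N(h)^{\alpha/\xi}}{N(ha)^{1-\eta}}.
$$

Untried actions have index $+\infty$. Ties may be broken by any rule that does not consult the hidden state. After $n$ simulations, the estimate is the mean return at the root,

$$
\bar V_n(b_0)=\frac1n\sum_{a\in\mathcal A'}N(h_0a)\bar Q(h_0a).
$$

The parameters $\alpha,\beta,\xi$ may vary with depth. For a given $\eta$, the original analysis obtains its rate with the configuration of Shah, Xie, and Xu, in which $\alpha=\eta(1-\eta)\xi$ at each depth and $\beta>1$ is sufficiently large. The bonus is then

$$
B(ha)=c_{|h|}\left(\frac{N(h)^\eta}{N(ha)}\right)^{1-\eta},\tag{3}
$$

where $c_{|h|}=\beta^{1/\xi}$. We allow arbitrary $c_0,\dots,c_{D-1}>0$, which includes that configuration.

### Convergence Analysis

Our first result contains Theorem 2 of Laouar, Ho, and Sunberg, under the assumption made in their proof.

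**Theorem 1.** *Fix $\kappa\in[0,1]$, $\eta\in[1/2,1)$, and any positive constants in (3). Under Assumption 1, there is a constant $C$ such that for all $n\ge1$,*

$$
\big|\mathbb E[\bar V_n(b_0)]-\hat V_D^*(b_0)\big|\le\mathbb E\big|\bar V_n(b_0)-\hat V_D^*(b_0)\big|\le Cn^{\eta-1}.
$$

*Proof Sketch.* If mistakes below a node are rare, the estimate at each of its edges is accurate after some number $L$ of visits. A mistake at the node is then selected only if it has few visits, its bonus is large, or the best action has fewer than $L$ visits. The bonus rules out the last case after $O(L^{1/\eta})$ visits to the node. So mistakes are rare at this node too. Complete proofs follow the references.

The annealed algorithm replaces $\kappa$ in the index by a function $\kappa_N$ of the visit counts. The next result corresponds to Theorem 3 of the original paper and needs no assumption on ties.

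**Theorem 2.** *Fix $\eta\in[1/2,1)$, $c_\kappa>1$, and any positive constants in (3). Suppose that $0\le\kappa_N\le B(ha)/(c_\kappa R)$ at each closed-loop edge $ha$, where $R$ bounds the absolute returns from that edge. Then there is a constant $C$ such that for all $n\ge1$,*

$$
\mathbb E\big|\bar V_n(b_0)-V_D^*(b_0)\big|\le Cn^{\eta-1}.
$$

The original proof also uses a bound $R$ on returns, although the printed statement has the one-step bound $R_{\max}$. The following proposition, which is not needed for either theorem, explains our hypotheses.

**Proposition 1.** *There are POMDPs on which the following hold for every $\eta\in[1/2,1)$.*

*(a) Assumption 1 fails, and $\mathbb E[\bar V_n(b_0)]$ does not converge to $\hat V_D^*(b_0)$ for any positive constants in (3).*

*(b) A schedule with $0\le\kappa_N\le\min\{1,B/(2R_{\max})\}$ is used, and $\mathbb E[\bar V_n(b_0)]$ does not converge to $V_D^*(b_0)$ for any $c_0\ge1$.*

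## Conclusion

The convergence rate of VOIMCP follows from counting mistakes along a sample path. The argument applies to the bonus $cN(h)^{1/4}/\sqrt{N(ha)}$ with any $c>0$, so the exploration constant need not depend on the depth, the initial belief, or the gaps between scores. As in the original analysis, the constant in the error bound depends on the instance. We have not tried to optimize its growth with the horizon.

## Proof of Theorem 1

We use two classical facts.

- **Hoeffding's lemma** (Hoeffding 1963). If $\mathbb EY=0$ and $|Y|\le K$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda^2K^2/2}$ for all real $\lambda$.
- **Ville's inequality** (Ville 1939). A nonnegative supermartingale that starts at $1$ ever exceeds $y>0$ with probability at most $1/y$.

Put $W=DR_{\max}$. All returns, and all values of $V$, $Q$, and $\bar Q$, lie in $[-W,W]$. On this interval $|f_a|\le2W$. Since the tree is finite, Assumption 1 gives an $\varepsilon>0$ such that

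$$
u(ha)\le u(ha^*)-10\varepsilon\qquad\text{for every mistake }ha.\tag{4}
$$

For tried edges, we need only that the index satisfies

$$
f_a(\bar Q(ha))+\theta B(ha)\le U(ha)\le f_a(\bar Q(ha))+B(ha)\tag{5}
$$

with a constant $\theta>0$. Here $\theta=1$, and Theorem 2 will use a smaller value. The letter $C$ denotes deterministic constants that do not depend on time and may change between occurrences.

### Separating Noise from Mistakes

Consider one simulation, with edges $e_j=h_ja_j$ and rewards $r_j$ for $0\le j<D$. Its return from depth $k$ is $G_k=\sum_{j=k}^{D-1}\gamma^{j-k}r_j$. Define

$$
\begin{aligned}
Y_k&=\sum_{j=k}^{D-1}\gamma^{j-k}\big(r_j+\gamma V(h_{j+1})-Q(e_j)\big)\\
&=G_k-Q(e_k)+\sum_{j=k+1}^{D-1}\gamma^{j-k}\big(V(h_j)-Q(e_j)\big).
\end{aligned}\tag{6}
$$

The second line regroups the first, using $V(h_D)=0$. It shows that $|Y_k|\le K:=2DW$.

Condition on the earlier simulations and on any randomness used to break ties. Each action in the current simulation is then a function of the current history. Given $e_j$, the hidden state at depth $j$ therefore has law $b_{h_j}$, so by (2) the $j$th term in the first line of (6) has mean zero. Since $e_j$ determines $e_k$ for $j\ge k$,

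$$
\mathbb E[\,Y_k\mid\text{earlier simulations},\ e_k\,]=0.\tag{7}
$$

For an edge $e$ at depth $k$, let $X(e)$ be the sum of $Y_k$ over the completed simulations through $e$. Let $M(e)$ be the sum of $N(e')$ over all mistakes $e'$ strictly below $e$. Only mistakes contribute to the last sum in (6), each by at most $2W$ in absolute value. Summing (6) over the simulations through $e$ gives

$$
N(e)\,|\bar Q(e)-Q(e)|\le|X(e)|+2W\,M(e).\tag{8}
$$

**Lemma 1.** *There is a random variable $\Lambda\ge1$, with all moments finite, such that $|X(e)|\le\varepsilon N(e)+\Lambda$ for every edge $e$ at all times.*

*Proof.* Put $\lambda=2\varepsilon/K^2$, so that $\lambda^2K^2/2=\lambda\varepsilon$. Fix an edge and a sign. The process $\exp\big(\lambda(\pm X(e)-\varepsilon N(e))\big)$ starts at $1$ and changes only when a simulation passes through $e$. By (7) and Hoeffding's lemma, it is a supermartingale.

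Let $\Lambda$ be the larger of $1$ and the supremum of $|X(e)|-\varepsilon N(e)$ over all edges and times. If the tree has $m$ edges, Ville's inequality gives $\mathbb P(\Lambda>x)\le2me^{-\lambda x}$ for $x\ge1$. ∎

### Counting Mistakes from the Leaves to the Root

The next argument takes place on a fixed sample path.

**Lemma 2.** *There are deterministic constants $C$ and $p\ge1$ such that, for every mistake $ha$ and at all times,*

$$
N(ha)\le C\big(N(h)^\eta+\Lambda^p\big).
$$

*Proof.* We use backward induction on $|h|$, enlarging $C$ and $p$ at each of the $D$ steps. Let $e$ be any edge leaving $h$. Each of the finitely many nodes below $e$ has at most $N(e)$ visits, so the induction hypothesis gives $M(e)\le C(N(e)^\eta+\Lambda^p)$. In the base case $|h|=D-1$, this holds with $p=1$ because $M(e)=0$. By (8) and Lemma 1, whenever $N(e)\ge1$,

$$
|\bar Q(e)-Q(e)|\le\varepsilon+CN(e)^{\eta-1}+C\Lambda^p/N(e).
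$$

Let $L\ge1$ be a sufficiently large constant multiple of $\Lambda^p$. Since $\eta<1$ and $\Lambda\ge1$, the right side is at most $2\varepsilon$ when $N(e)\ge L$. Hence, for every action $a'$,

$$
N(ha')\ge L\quad\Longrightarrow\quad\big|f_{a'}(\bar Q(ha'))-u(ha')\big|\le4\varepsilon.\tag{9}
$$

Suppose the mistake $ha$ is selected when the counts are $t=N(h)$ and $s=N(ha)$. If $s<L$ or $B(ha)>\varepsilon$, then $s\le L+Ct^\eta$ by (3). Otherwise, (5), (9), and (4) give

$$
U(ha^*)\le U(ha)\le u(ha)+5\varepsilon\le u(ha^*)-5\varepsilon.
$$

Thus $a^*$ has been tried. Moreover $N(ha^*)<L$, since otherwise (5) and (9) would give $U(ha^*)\ge u(ha^*)-4\varepsilon$. It follows that

$$
\theta c_{|h|}(t^\eta/L)^{1-\eta}\le\theta B(ha^*)\le U(ha^*)+2W\le4W,
$$

so $s\le t\le CL^{1/\eta}$.

In both cases $s+1\le C(t^\eta+\Lambda^{p/\eta})$. Applying this to the most recent selection of $ha$, if there is one, proves the claim with $p/\eta$ in place of $p$. ∎

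### Completing the Proof

By (6), each simulation satisfies

$$
G_0-V(h_0)=Y_0-\sum_{j=0}^{D-1}\gamma^j\big(V(h_j)-Q(e_j)\big).
$$

Let $S_n$ be the sum of $Y_0$ over the first $n$ simulations. Summing this identity and applying Lemma 2,

$$
n\,|\bar V_n(b_0)-V(h_0)|\le|S_n|+2W\sum_{e\text{ a mistake}}N(e)\le|S_n|+C(n^\eta+\Lambda^p).
$$

By (7), $S_n$ is a martingale with increments bounded by $K$, so $\mathbb E|S_n|\le(\mathbb ES_n^2)^{1/2}\le K\sqrt n\le Kn^\eta$. By Lemma 1, $\mathbb E\Lambda^p<\infty$. Since $V(h_0)=\hat V_D^*(b_0)$, taking expectations and dividing by $n$ proves the theorem. ∎

## Proof of Theorem 2

Define $V$, $Q$, $f_a$, and $u$ using $\kappa=0$. Then every $f_a$ is the identity, and Assumption 1 holds. The annealed penalty satisfies $0\le\kappa_N|\bar Q(ha)|\le B(ha)/c_\kappa$, so (5) holds with $\theta=1-1/c_\kappa$. The preceding proof therefore gives $\mathbb E|\bar V_n(b_0)-V(h_0)|\le Cn^{\eta-1}$.

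For $\kappa=0$, (1) is the Bellman recursion of the problem in which the agent may discard observations. Any policy for that problem can be executed in the original POMDP with the same expected return, and conversely. Hence $V(h_0)=V_D^*(b_0)$. ∎

## Proof of Proposition 1

Both examples have $\mathcal A=\{0,1\}$ and $\gamma=R_{\max}=1$. The state consists of a clock and a fair bit that never changes. The first observation reveals the bit, and later observations are constant. The last action earns $1$ if it equals the bit and $0$ otherwise. Each earlier step earns a fixed reward $w$. If a simulation starts with an open-loop action, its last reward is a fair bit independent of the earlier simulations.

**(a)** Take $D=2$, $w=0$, and $\kappa=1/2$. At the root, the open-loop edges have $Q=1/2$ and the closed-loop edges have $Q=1$. All four scores equal $1/2$, and $\hat V_2^*(b_0)=1/2$.

At a node $h$ where the bit is known, the correct open-loop guess has index greater than $1$. A tried wrong guess has index $B$, so it is selected at most $1+CN(h)^\eta$ times. Hence a closed-loop root edge with $s\ge1$ visits satisfies $1-Cs^{\eta-1}\le\bar Q\le1$.

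The mean of $s$ independent fair bits differs from $1/2$ by more than $x$ with probability at most $2e^{-2sx^2}$ (Hoeffding 1963). So, with probability at least $1-4/n$, both open-loop root edges satisfy $|\bar Q-1/2|\le\sqrt{(\ln n)/s}$ at every count $1\le s\le n$. On this event, for large $n$ and $n/5\le N(h_0)\le n$, every root edge with $s\ge1$ visits satisfies

$$
|U-\tfrac12-B|\le\big(C+\sqrt{\ln n}\big)s^{\eta-1}\le B/2.
$$

Some root edge is selected at least $n/4$ times in the first $n$ simulations. Just before the last of these selections, its count is $s\ge n/5$. Its index is finite, so all root edges have been tried. If a closed-loop root edge has count $s'$ at that moment, comparing indices gives $\frac12(s')^{\eta-1}\le\frac32s^{\eta-1}$. Thus $s'\ge3^{-1/(1-\eta)}n/5$.

The number $N_{CL}$ of simulations that start with a closed-loop action therefore satisfies $\mathbb EN_{CL}\ge\delta n$ for some $\delta>0$ and all large $n$. Since

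$$
n\,\mathbb E[\bar V_n(b_0)]\ge\tfrac n2+\tfrac12\mathbb EN_{CL}-Cn^\eta,
$$

we obtain $\liminf_n\mathbb E[\bar V_n(b_0)]>1/2$.

**(b)** Take $D=4$, $w=1$, and $\kappa_N=\min\{1,B/2\}$. Then $V_4^*(b_0)=4$, and all root returns lie in $[3,4]$. An open-loop root edge always has index greater than $3$. A tried closed-loop root edge with $1\le B\le3$ has index at most $\max\{4-B,B\}\le3$, so it is not selected.

After its first visit, a closed-loop root edge has $B\ge c_0\ge1$. Its bonus grows when another root edge is selected. It can itself be selected only when $B>3$, and this at most halves $B$. Hence $B\ge1$ forever, and by (3) the edge receives $O(n^\eta)$ visits. It follows that $\mathbb E[\bar V_n(b_0)]\to7/2\ne4$. ∎
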